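# Predictive Blackwell Approachability in Self-Play: Every Convex Target at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Blackwell approachability lets a player reach a target set faster when the next payoff can be forecast. In self-play, the forecasts must track other players who are pursuing targets of their own. Rates close to $T^{-1}$ are known for particular notions of regret, while general targets have remained at Blackwell's rate $T^{-1/2}$. We give deterministic uncoupled dynamics under which every player of a finite vector-payoff game approaches any approachable closed convex target at rate $O(\log^{6.5}T/T)$. The constant depends only on the numbers of players and actions, and the exponent of $T$ is optimal. A player's guarantee holds even against hostile opponents, provided that they smooth their moves in the same way. The main step replaces the forcing action for a halfspace, which can be discontinuous in the halfspace, with an affine response that forces all nearby halfspaces up to a second-order error. For regret against an arbitrary finite set $\Phi$ of deviations in an $n$-player game, the method gives $O(n^2\log(2|\Phi|)\log^{5.5}(nT))$, independently of the number of actions.

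## 1 Introduction

Blackwell (1956) characterized the convex sets toward which a player can steer an average of vector payoffs, and showed that they can be approached at rate $T^{-1/2}$. His theorem yields regret matching (Hart and Mas-Colell 2000). It also covers objectives such as learning under average constraints (Mannor, Tsitsiklis, and Yu 2009) and learning with stages of variable duration (Mannor and Shimkin 2008).

Farina, Kroer, and Sandholm (2021) introduced *predictive* approachability. Building on the reduction of Abernethy, Bartlett, and Hazan (2011), they choose the halfspace to force with a predictive online learner, and bound the distance to the target in terms of the prediction errors. They observed that these errors become very small in self-play. They asked whether their algorithm for the simplex, predictive regret matching$^+$, attains the $T^{-1}$ rate of optimistic methods (Rakhlin and Sridharan 2013; Syrgkanis et al. 2015).

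For regret targets, much has been learned since. Predictive regret matching$^+$ can be unstable (Farina et al. 2023; Nguyen et al. 2026), but modifications of it attain rate $T^{-1}$ in zero-sum games (Farina et al. 2023; Zhang, Anagnostides, and Sandholm 2025). In general-sum games, external regret can be made polylogarithmic (Daskalakis, Fishelson, and Golowich 2021) and even constant (Liu, Farina, and Ozdaglar 2026; Abbadi, Laraki, and Mertikopoulos 2026; Soleymani and Piliouras 2026; Ha and Luo 2026). Swap and trigger regret can be made logarithmic (Anagnostides et al. 2022; Anagnostides, Farina, and Sandholm 2023). Pollatos and Marchesi (2026) study efficient dynamics with $o(\sqrt T)$ linear swap regret on polytopes.

These analyses use the particular way in which a strategy is obtained from the learner's state, such as normalization or a stationary distribution. For a general target, the forcing action is a minimax strategy of a changing matrix game. It can jump, and its jumps spoil the other players' predictions. To our knowledge, no learning dynamics were known to improve on $T^{-1/2}$ for general targets.

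We show that **acceleration in self-play needs no assumption beyond Blackwell's condition**. In every finite game, all players can simultaneously approach arbitrary approachable closed convex targets at rate $O(\log^{6.5}T/T)$ (Theorem 3). Three features of the result stand out.

- The target need not be polyhedral, smooth, or approachable with a margin. The constant is uniform over targets, payoff dimensions, and payoffs of norm at most one.
- The guarantee is unilateral. The other players must use the same smoothing scheme, but may feed it arbitrary decisions. A protocol in which the players exchange their payoffs and agree on a joint solution would not provide this.
- The usual route through second-order path lengths is unavailable. We show that the required inequality fails for every algorithm in a $4\times4$ game (Proposition 1).

The proof has two parts. First, players who phase in their decisions over polylogarithmically many rounds can predict one another almost exactly, even when each reacts slightly to its own prediction. Second, this slight reaction can pay for the delay, for every target.

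For general targets the constant can be exponential in the number of actions, and we do not claim polynomial running time. For regret against a finite set of deviations the algorithm is explicit, and its bound does not depend on the number of actions (Theorem 2). For external and swap regret, the specialized results above remain sharper in $T$.

## 2 Blackwell Approachability and Self-Play

There are $n\ge2$ players. At each time $t$, they simultaneously choose mixed strategies $x_i^t\in\Delta^{m_i}$. Player $i$ then observes the distribution $y_i^t=\bigotimes_{j\ne i}x_j^t$ over the $q_i=\prod_{j\ne i}m_j$ action profiles of its opponents. We drop the index $i$ when discussing one player.

The player has payoffs $u(a,b)\in\mathbb R^d$ with $\|u(a,b)\|_2\le1$, extended bilinearly to $\Delta^m\times\Delta^q$. It wants $\bar u^T=\frac1T\sum_{t=1}^Tu(x^t,y^t)$ to approach a nonempty closed convex set $S$. It knows $n$, its own payoffs, and its own target, but not the payoffs or targets of the others.

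**Definition 1.** A halfspace $H$ is *forceable* if some $\mu\in\Delta^m$ satisfies $u(\mu,y)\in H$ for all $y\in\Delta^q$. The set $S$ is *approachable* if every halfspace containing it is forceable.

It is convenient to represent halfspaces by matrices. Let $\Theta$ be a compact convex set, and let $\theta\mapsto M(\theta)\in[-1,1]^{m\times q}$ be linear. Define
$$R^T=\max_{\theta\in\Theta}\sum_{t=1}^T (x^t)^\top M(\theta)\,y^t .$$

**Lemma 1.** *If $S$ is approachable, there is a compact convex set $\Theta\subseteq[-1,1]^{m\times q}$ with the following properties. Each $M\in\Theta$ admits $\mu\in\Delta^m$ with $M^\top\mu\le0$. Moreover, with $M(\theta)=\theta$, we have $\operatorname{dist}(\bar u^T,S)\le 2R^T/T$.*

A standard way to obtain fast rates is to bound a player's positive regret, plus a multiple of its own squared path length, by the squared path length of the opponents (e.g., Anagnostides et al. 2022). Approachability admits no such bound.

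**Proposition 1.** *There is a $4\times4$ game with approachable target $\{0\}$ in which the following holds. For every large $T$, some opponent sequence has $\sum_{t<T}\|y^{t+1}-y^t\|_1^2=O(1)$, while every sequence $x^1,\dots,x^T$ has*
$$\max_{t\le T}\Big\|\sum_{s\le t}u(x^s,y^s)\Big\|_2+\sum_{t<T}\|x^{t+1}-x^t\|_1^2=\Omega(T^{1/4}).$$

Both proofs are in Appendix A. Since a player may have to keep moving, we will make its movement predictable.

## 3 Gradual Play and Predictions

Fix a horizon $T$; we remove this assumption in Section 6. Set
$$p=\lceil\log_2(8nT)\rceil,\quad \tau=\frac1{48n\sqrt p},\quad \nu=2\sqrt n\,p^2,\quad h=\lceil2\nu\sqrt p\,\rceil,\quad W=2h-1 .$$
Thus $W^2/\tau=O(n^2p^{5.5})$. Let $w_1,\dots,w_W$ be the probability weights proportional to $\exp(-(k-h)^2/2\nu^2)$. Let
$$c_j=\prod_{k\in[p]\setminus\{j\}}\frac{k^2}{k^2-j^2}=2(-1)^{j-1}\binom{2p}{p-j}\Big/\binom{2p}{p},\qquad j\in[p].$$
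These are the coefficients of polynomial extrapolation to time $t$ from times $t-1,t-4,\dots,t-p^2$. Since $\binom{2p}p\ge4^p/(2\sqrt p)$, they satisfy $\sum_j|c_j|\le2\sqrt p$.

**Definition 2 (Rules, gradual players).** A *rule* is an affine map
$$r(y)=\mu+\tau\big(\operatorname{diag}(\mu)-\mu\mu^\top\big)Ky,\qquad \mu\in\Delta^m,\quad K\in[-1,1]^{m\times q}.$$
A player is *gradual* if it selects a rule $r^t$ after each round $t$, in any manner, and plays
$$x^t=\sum_{k=1}^Ww_k\,r^{t-k}(\hat y^t),\qquad\text{where}\quad \hat y^t=\sum_{j=1}^pc_j\,y^{t-j^2}.\tag{1}$$
For $t\le0$, all strategies are uniform, and $r^t$ has uniform $\mu$ and $K=0$.

A rule multiplies $\mu[a]$ by $1+\tau(\xi[a]-\langle\mu,\xi\rangle)$, where $\xi=Ky$. Hence, for all real or complex $y,y'$,
$$\|r(y)-r(y')\|_1\le2\tau\|y-y'\|_1.\tag{2}$$
Because $\|\hat y^t\|_1\le2\sqrt p$, the multipliers in (1) are positive, and $x^t\in\Delta^m$. Consecutive rules need not be related in any way. For example, a gradual player can move between arbitrary pure actions every $W$ rounds.

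**Theorem 1 (Gradual play is predictable).** *If all players are gradual, then, whatever rules they select,*
$$\|y_i^t-\hat y_i^t\|_1\le 2\sqrt p/T\qquad\text{for all players } i\text{ and all }t\le T.$$

The proof, in Appendix B, fixes the realized rules and extends (1) to complex times. The extended equation is a contraction on bounded holomorphic functions on a strip. Actual play stays close to its fixed point, and polynomial extrapolation predicts that fixed point with exponentially small error.

## 4 From Online Linear Optimization to Gradual Approachability

A gradual player acts on halfspaces chosen up to $W$ rounds earlier. An ordinary forcing action then incurs an error of first order in the movement of the halfspace. We ask for an error of second order, which the negative terms in the analysis of follow-the-regularized-leader (FTRL) can absorb.

**Definition 3 (Second-order forcing).** Let $\rho$ be a pseudometric on $\Theta$ and let $\Gamma>0$. A rule $r$ *forces $\theta$ to second order*, with constant $\Gamma$, if
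$$r(y)^\top M(\theta')\,y\le\frac\Gamma\tau\,\rho(\theta,\theta')^2\qquad\text{for all }y\in\Delta^q,\ \theta'\in\Theta.\tag{3}$$

We pair $\rho$ with a continuous convex regularizer $\psi:\Theta\to[0,\Psi]$. At every iterate $\theta$ of the algorithm below, $\psi$ must be differentiable and its Bregman divergence must satisfy
$$\rho(\theta,\theta')^2\le D_\psi(\theta'\,\|\,\theta)+1/T\qquad\text{for all }\theta'\in\Theta.\tag{4}$$

> **Algorithm 1: Gradual predictive approachability**
>
> **Data:** step size $\eta=\tau/(\Gamma W^2)$, and $\theta^0\in\arg\min_\Theta\psi$
>
> **function** NextStrategy()
> 1. $\hat y^t\leftarrow\sum_{j=1}^pc_jy^{t-j^2}$
> 2. **return** $x^t\leftarrow\sum_{k=1}^Ww_kr^{t-k}(\hat y^t)$
>
> **function** Observe($y^t$)
>
> 3. $\theta^t\leftarrow\arg\max_{\theta\in\Theta}\big\{\sum_{s=1}^t(x^s)^\top M(\theta)y^s-\psi(\theta)/\eta\big\}$
> 4. $r^t\leftarrow$ a rule that forces $\theta^t$ to second order

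**Proposition 2.** *Suppose that every $\theta\in\Theta$ can be forced to second order with constant $\Gamma$, and that (4) holds. Against any opponents, Algorithm 1 satisfies, for all $T'\le T$,*
$$R^{T'}\le\frac{\Gamma W^2}{\tau}(\Psi+1)+W+2\tau\sum_{t=1}^{T'}\|y^t-\hat y^t\|_1 .$$
*If the opponents are gradual, the last term is at most $1$.*

The proof is in Appendix C. It places no continuity requirement on the map from $\theta^t$ to $r^t$. It remains to construct the rules and the regularizer.

## 5 Regret against Arbitrary Deviations

We begin with a case in which the rules are explicit. Let $L\in[0,1]^{m\times q}$ be the player's loss matrix, and write $\ell^t=Ly^t$. For a finite set $\Phi$ of row-stochastic $m\times m$ matrices, the *$\Phi$-regret* is
$$\max_{P\in\Phi}\sum_{t=1}^T\langle x^t,\ell^t-P\ell^t\rangle .$$
This is $R^T$ for $\Theta=\Delta(\Phi)$ and $M(\theta)=\sum_P\theta_P(L-PL)$.

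**Lemma 2.** *Let $\mu$ be any stationary distribution of $\sum_P\theta_PP$, and let $K=-L$. This rule forces $\theta$ to second order with $\Gamma=5$ and $\rho(\theta,\theta')=\|\sqrt\theta-\sqrt{\theta'}\|_2$, where roots are taken entrywise.*

The rule gains $\tau$ times the Dirichlet form of the loss vector under the Markov chain. The same Dirichlet form bounds the variance of the instantaneous regret across deviations, however sensitive the stationary distribution may be. With the entropy regularizer we obtain the following result. The proofs for this section are in Appendix D.

**Theorem 2.** *For every finite $\Phi$, a player using Algorithm 1 against gradual opponents, and in particular in self-play, has $\Phi$-regret*
$$O\big(n^2\log(2|\Phi|)\,\log^{5.5}(nT)\big).$$
*The player needs to observe only its own loss vectors, and computes one stationary distribution per round.*

**Corollary 1.** *Suppose that the strategy sets are polytopes of dimension at most $d$, and that losses are multi-affine with values in $[0,1]$. There are uncoupled dynamics in which each player's regret against all affine self-maps of its polytope is $O(n^2d^2\log^{6.5}(nT))$, regardless of the numbers of vertices and facets.*

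The corollary uses a net of deviations and makes no claim about efficiency.

## 6 Arbitrary Convex Targets

A general target comes with no Markov chain. We obtain a substitute for the Dirichlet form from singular value decompositions. For a real matrix $A=U\Sigma V^\top$, write $\sqrt A=U\Sigma^{1/2}V^\top$. Define
$$\rho(M,M')=\sup_{R,C}\big\|\sqrt{RMC}-\sqrt{RM'C}\big\|_F,\tag{5}$$
where $R$ and $C$ range over diagonal matrices with entries in $[0,1]$. As a finite supremum value of pseudometrics, $\rho$ is a pseudometric. The scalings account for actions that are played with small probability.

**Proposition 3 (Forcing implies second-order forcing).** *Let $M\in\mathbb R^{m\times q}$ and $\mu\in\Delta^m$ satisfy $M^\top\mu\le0$, and let $0<\tau\le1/2$. There is $K\in[-1,1]^{m\times q}$ such that the rule given by $(\mu,K)$ satisfies*
$$r(y)^\top M'y\le\frac{6mq^3}{\tau}\,\rho(M,M')^2\qquad\text{for all }y\in\Delta^q,\ M'\in\mathbb R^{m\times q}.$$

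To see the idea, suppose that $\mu$ is uniform and $M^\top\mu=0$, and write $M=U\Sigma V^\top$. Moving the strategy in direction $-UV^\top y$ gains a multiple of $\kappa=y^\top V\Sigma V^\top y$. Replacing $M$ by $M'$ costs on the order of $\rho\sqrt\kappa+\rho^2$, so the net payoff is $O(\rho^2/\tau)$. In general, different distributions of $y$ call for different scalings, and a minimax argument produces one rule that works for all of them.

Although (5) involves a continuum of scalings, it is controlled by the square submatrices of $M$. Their number, including the empty one, is $N=\binom{m+q}{m}$.

**Proposition 4.** *There is a differentiable convex function $\psi$ on $\mathbb R^{m\times q}$ that satisfies (4) for the pseudometric (5) at all pairs of matrices, and has $0\le\psi\le O(m^4qN\log(NT))$ on $[-1,1]^{m\times q}$.*

Both propositions are proved in Appendix E. Together they give our main result.

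**Theorem 3 (Fast approachability in self-play).** *Consider any finite $n$-player game with vector payoffs of norm at most one. A player with an approachable closed convex target $S$ who uses Algorithm 1 against gradual opponents guarantees*
$$\operatorname{dist}(\bar u^T,S)\le C_0\,n^2m^5q^4N\;\frac{\log^{6.5}(nNT)}{T},$$
*where $C_0$ is an absolute constant. In particular, if every player has such a target and uses Algorithm 1, all targets are approached at this rate simultaneously.*

*Proof.* Take $\Theta$ from Lemma 1, the rules from Proposition 3, and $\psi$ from Proposition 4. Apply Proposition 2 with $\Gamma=6mq^3$ and $W^2/\tau=O(n^2\log^{5.5}(nT))$. Players using Algorithm 1 are gradual, which gives the last claim. ∎

**Unknown horizon.** Let all players restart after epochs of lengths $n,n^2,n^4,\dots$. The quantity $R^T$ is subadditive over epochs, and Proposition 2 covers an incomplete epoch. The logarithms of the lengths grow geometrically, and the last length is at most $\max\{n,T^2\}$. So the rate $O(\log^{6.5}T/T)$ holds at all times $T\ge2$.

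**Arbitrary opponents.** A player can monitor its distance and switch to Blackwell's algorithm if the bound ever fails. This preserves the rate $O(T^{-1/2})$ against opponents who are not gradual.

**Optimality.** No deterministic uncoupled dynamics achieve $o(1/T)$ in all games. Give two players actions $\pm1$, and let $x,y$ be the means of their strategies. Player 1 has payoff $(x-y)/2$ and target $\{0\}$. Player 2 has payoff $y$ and target $\{s\}$, with $s\in\{\pm1\}$. Both targets are approachable. Since $x^1$ does not depend on $s$, we may choose $s$ with $sx^1\le0$. The two distances then satisfy $2\operatorname{dist}_1+\operatorname{dist}_2\ge|\frac1T\sum_tx^t-s|\ge1/T$ for every $T$.

## 7 Conclusions and Future Research

We showed that, in finite games, Blackwell's condition alone allows every player to approach its convex target at rate $T^{-1}$ in self-play, up to logarithmic factors. Gradual play makes the predictions accurate, and second-order forcing pays for the resulting delay.

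Several questions remain. Can the logarithms be removed, as they have been for external regret? Can the constant and the running time in Theorem 3 be made polynomial in the number of actions? Is there a version that, like predictive regret matching$^+$, needs no step size?

## Additional Bibliographic Remarks

1. High-order smoothness of self-play was exploited by Daskalakis, Fishelson, and Golowich (2021). Liu, Farina, and Ozdaglar (2026) and Abbadi, Laraki, and Mertikopoulos (2026) use high-order predictors. Those works analyze specific regularized updates, whereas Theorem 1 allows arbitrary sequences of rules. Contraction of small responses also underlies clairvoyant dynamics (Piliouras, Sim, and Skoulakis 2022).
2. The multiplicative correction in Definition 2 is close in spirit to the multiplicative optimism of Soleymani and Piliouras (2026) for external regret. Playing a fixed point of a mixture of deviations is the standard approach to $\Phi$-regret (Gordon, Greenwald, and Marks 2008).
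3. Each summand of the regularizer in Proposition 4 is a variant of the spectral hypentropy of Ghai, Hazan, and Singer (2020). Inequality (8) is due to Araki and Yamagami (1981).

## A Approachability and Path Lengths

**Proof of Lemma 1.** Let $\Theta$ consist of the matrices $M[a,b]=\frac12(\langle\lambda,u(a,b)\rangle-\beta)$, where $\|\lambda\|_2\le1$, $|\beta|\le1$, and $\langle\lambda,s\rangle\le\beta$ for all $s\in S$. This set is compact and convex, and it contains $0$. If $\lambda\neq0$, Definition 1 gives $\mu$ with $M^\top\mu\le0$. If $\lambda=0$, then $M\le0$ and any $\mu$ works.

Suppose that $\bar u^T\notin S$, and let $s^*$ be its projection onto $S$. Take $\lambda$ to be the unit vector along $\bar u^T-s^*$, and $\beta=\langle\lambda,s^*\rangle$. The corresponding halfspace contains $S$. It is therefore forceable and contains a payoff vector, so $\beta\ge-1$. Also $\beta\le\langle\lambda,\bar u^T\rangle\le1$. Hence $\operatorname{dist}(\bar u^T,S)=\langle\lambda,\bar u^T\rangle-\beta\le2R^T/T$. If $\bar u^T\in S$, the bound follows from $0\in\Theta$. ∎

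**Proof of Proposition 1.** Both players have the four actions $\pm1\pm\mathrm i\in\mathbb C$. Write $x,y$ for the means of their strategies, and let $u(x,y)=(xy-\bar y)/4\in\mathbb C\cong\mathbb R^2$, where the bar denotes conjugation. For $\lambda\ne0$,
$$4\operatorname{Re}(\bar\lambda u)=\operatorname{Re}\big(y(\bar\lambda x-\lambda)\big).$$
This vanishes at the feasible mean $x=\lambda/\bar\lambda$, so $\{0\}$ is approachable.

Let $y^t=\alpha e^{\mathrm i\omega t}$ with $\alpha=T^{-1/8}$ and $\omega=T^{-3/8}$, realized with independent real and imaginary signs. The squared path length is $O(T\alpha^2\omega^2)=O(1)$. Put $u^t=u(x^t,y^t)$, $D=\max_{t\le T}|\sum_{s\le t}u^s|$, and $V=\sum_{t<T}|x^{t+1}-x^t|^2$. We have
$$1=e^{2\mathrm i\omega t}x^t-(4/\alpha)e^{\mathrm i\omega t}u^t.$$
Partial sums of $e^{2\mathrm i\omega t}$ have modulus at most $1/\sin\omega$. Summation by parts therefore gives
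$$T\le\frac{\sqrt2+\sqrt{TV}}{\sin\omega}+\frac{4D(1+\omega T)}{\alpha}.$$
So either $V=\Omega(\omega^2T)=\Omega(T^{1/4})$ or $D=\Omega(\alpha/\omega)=\Omega(T^{1/4})$. The mean is a Lipschitz function of the mixed strategy, and the claim follows. ∎

## B Analysis of Gradual Play

**Proof of Theorem 1.** Fix the realized rules and extend them arbitrarily beyond time $T$. Then (1) holds for all $t\in\mathbb Z$. Note that $p\ge4$.

*The window.* Let $g(z)=Z^{-1}\exp(-(z-h)^2/2\nu^2)$, with $Z$ chosen so that $g(k)=w_k$ for $k\in[W]$. Let $\epsilon=\sum_{k\in\mathbb Z\setminus[W]}g(k)$. Since $(h+j)^2\ge h^2+j^2$ for $j\ge0$, we have $\epsilon\le2e^{-2p}(1+\epsilon)$. Hence $\epsilon\le2^{-p}\le1/(8n)$.

By Poisson summation, the periodic function $t\mapsto\sum_{s\in\mathbb Z}g(t-s)$ has positive Fourier coefficients. Its maximum over real $t$ is thus attained at the integers. Also $|g(z)|=e^{(\operatorname{Im}z)^2/2\nu^2}g(\operatorname{Re}z)$. On the strip $\Omega=\{|\operatorname{Im}z|<p^2\}$ it follows that
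$$\sum_{s\in\mathbb Z}|g(z-s)|\le e^{1/(8n)}(1+\epsilon)\le e^{1/(4n)}.\tag{6}$$

*A holomorphic trajectory.* Let $\mathcal H$ be the set of tuples $X=(X_1,\dots,X_n)$ of holomorphic maps $X_i:\Omega\to\mathbb C^{m_i}$ with
$$\|X\|:=\max_i\sup_{z\in\Omega}\|X_i(z)\|_1\le1+1/n.$$
This is a complete metric space. The products $Y_i=\bigotimes_{j\ne i}X_j$ satisfy $\|Y_i(z)\|_1\le e$. Changing one factor at a time gives $\|Y_i(z)-Y_i'(z)\|_1\le en\|X-X'\|$. Define
$$(\mathcal FX)_i(z)=\sum_{s\in\mathbb Z}g(z-s)\;r_i^s\Big(\sum_{j=1}^pc_jY_i(z-j^2)\Big).$$
By (2), each value $r_i^s(\cdot)$ in this sum has norm at most $1+4e\tau\sqrt p\le1+1/(4n)$. It is Lipschitz in $X$ with constant $4en\tau\sqrt p\le1/4$.

The series converges locally uniformly, so $\mathcal FX$ is holomorphic. By (6), $\|\mathcal FX\|\le e^{1/(2n)}\le1+1/n$, and $\mathcal F$ has Lipschitz constant at most $1/2$. Let $X\in\mathcal H$ be its fixed point.

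*Comparison with actual play.* Let $\Delta=\max_i\sup_{t\in\mathbb Z}\|x_i^t-X_i(t)\|_1$, which is finite. Subtract (1) from the fixed-point equation at an integer $t$. By the same Lipschitz estimate, the terms with $t-s\in[W]$ contribute at most $\Delta/4$. The remaining terms contribute at most $(1+1/(4n))\epsilon$. Thus $\Delta\le2\epsilon$, and $\|y_i^t-Y_i(t)\|_1\le6n2^{-p}$ for all $t\in\mathbb Z$.

*Extrapolation.* Cauchy's estimate gives $\|Y_i^{(p)}(t)\|_1/p!\le e\,p^{-2p}$ for real $t$. The extrapolation error equals $\prod_{j\le p}j^2$ times a divided difference of order $p$. By the Hermite–Genocchi formula, that divided difference is an average of values of $Y_i^{(p)}/p!$ on the real line. Using $p!/p^p\le2^{1-p}$,
$$\Big\|Y_i(t)-\sum_jc_jY_i(t-j^2)\Big\|_1\le e\,(p!)^2p^{-2p}\le4e\cdot4^{-p}\le2^{-p}.$$
Combining the last two estimates,
$$\|y_i^t-\hat y_i^t\|_1\le\big(6n(1+2\sqrt p)+1\big)2^{-p}\le16n\sqrt p\,2^{-p}\le2\sqrt p/T.\qquad∎$$

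## C Analysis of Algorithm 1

**Proof of Proposition 2.** Let $V_t$ be the maximum value in Line 3, so that $V_0\le0$. Let $\rho_t=\rho(\theta^{t-1},\theta^t)$. First-order optimality of $\theta^{t-1}$ and (4) give
$$V_t-V_{t-1}\le(x^t)^\top M(\theta^t)y^t-\frac{D_\psi(\theta^t\|\theta^{t-1})}{\eta}\le(x^t)^\top M(\theta^t)y^t-\frac{\rho_t^2}\eta+\frac1{\eta T}.\tag{7}$$
For $t\le W$, the payoff term is at most $1$. For $t>W$, use (2) to replace $\hat y^t$ by $y^t$. Then (3), the triangle inequality, and Cauchy–Schwarz give
$$(x^t)^\top M(\theta^t)y^t-2\tau\|y^t-\hat y^t\|_1\le\frac\Gamma\tau\sum_{k=1}^Ww_k\,\rho(\theta^{t-k},\theta^t)^2\le\frac{\Gamma W}\tau\sum_{s=t-W+1}^t\rho_s^2 .$$
Sum (7) over $t\le T'$. Each $\rho_s^2$ occurs in at most $W$ windows, so its total positive coefficient is at most $\Gamma W^2/\tau=1/\eta$. Therefore
$$V_{T'}\le W+1/\eta+2\tau\sum_{t\le T'}\|y^t-\hat y^t\|_1.$$
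The bound follows from $R^{T'}\le V_{T'}+\Psi/\eta$. Against gradual opponents, Theorem 1 bounds the last term by $4\tau\sqrt p\le1$. ∎

## D Regret against Arbitrary Deviations

**Proof of Lemma 2.** Fix $y\in\Delta^q$, and write $\ell=Ly$, $x=r(y)$, and $\bar P=\sum_P\theta_PP$. Then
$$x[a]=\mu[a]\big(1-\tau\ell[a]+\tau\langle\mu,\ell\rangle\big)\le2\mu[a].$$
By stationarity, $\langle\mu,\ell-\bar P\ell\rangle=0$, and
$$\mathcal E:=\sum_a\mu[a]\,\ell[a]\,(\ell-\bar P\ell)[a]=\frac12\sum_{a,a'}\mu[a]\bar P[a,a']\,(\ell[a]-\ell[a'])^2 .$$
Let $G_P=\langle x,\ell-P\ell\rangle\in[-1,1]$. The formula for $x$ gives $\sum_P\theta_PG_P=-\tau\mathcal E$. Jensen's inequality and $x\le2\mu$ give $\sum_P\theta_PG_P^2\le4\mathcal E$.

Write $\theta'_P=\theta_P+2\sqrt{\theta_P}\,e_P+e_P^2$, where $e_P=\sqrt{\theta'_P}-\sqrt{\theta_P}$. With $\rho=\rho(\theta,\theta')$, Cauchy–Schwarz yields
$$\sum_P\theta'_PG_P\le-\tau\mathcal E+4\rho\sqrt{\mathcal E}+\rho^2\le5\rho^2/\tau.\qquad∎$$

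**Proof of Theorem 2.** Take $\psi(\theta)=\log|\Phi|+\sum_P\theta_P\log\theta_P$, so that $\Psi=\log|\Phi|$. The iterates are exponential weights and have full support. Condition (4) holds because relative entropy dominates $\|\sqrt\theta-\sqrt{\theta'}\|_2^2$. Now apply Lemma 2 and Proposition 2.

The algorithm uses the opponents' play only through $\ell^t$ and $K\hat y^t=-\sum_jc_j\ell^{t-j^2}$. For $t\le0$ we have $\ell^t=\ell^1$, since gradual players start uniformly. No prediction is needed in round $1$. ∎

**Proof of Corollary 1.** Treat the vertices of each polytope $\mathcal X$ as actions, and play the mean of the mixed strategy. An affine self-map $\phi$ gives a stochastic matrix whose row $v$ expresses $\phi(v)$ as a mixture of vertices. Since losses are affine, the two notions of regret agree.

Measure the difference of two affine maps by its supremum over $\mathcal X$ in the norm with unit ball $\mathcal X-\mathcal X$. The self-maps lie in a unit ball of dimension at most $d(d+1)$. They therefore contain a $1/T$-net of size at most $(3T)^{d(d+1)}$. Affine losses with values in $[0,1]$ are $1$-Lipschitz in this norm, so restricting to the net changes regret by at most $1$. Apply Theorem 2. ∎

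## E Arbitrary Convex Targets

### Matrix preliminaries

For an odd function $g$ and $A=U\Sigma V^\top$, write $g(A)=Ug(\Sigma)V^\top$. For a real number $a$, we read $\sqrt a$ as $\operatorname{sign}(a)|a|^{1/2}$.

If $X,X'$ are symmetric, with orthonormal eigenpairs $(a_j,v_j)$ and $(b_k,v'_k)$, then
$$\operatorname{tr}\big(f(X)g(X')\big)=\sum_{j,k}\langle v_j,v_k'\rangle^2f(a_j)g(b_k).$$
Hence a scalar inequality between sums or integrals of products $f(a)g(b)$ implies the corresponding trace inequality. This is Klein's argument, and we call it *lifting*. We apply it to the dilation
$$\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},$$
which satisfies $\|\hat A\|_F^2=2\|A\|_F^2$ and $g(\hat A)=\widehat{g(A)}$ for odd $g$.

For example, $|Z|=(Z^\top Z)^{1/2}$ is a diagonal block of $|\hat Z|$. Lifting $(|a|-|b|)^2\le(a-b)^2$ gives
$$\big\||Z'|-|Z|\big\|_F\le\sqrt2\,\|Z'-Z\|_F.\tag{8}$$

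**Lemma 3.** *Let $P=(A^\top A)^{1/2}$, $Q=(AA^\top)^{1/2}$, and $\Delta=\|\sqrt A-\sqrt{A'}\|_F$. For all vectors $\alpha,\gamma$,*
$$|\alpha^\top(A'-A)\gamma|\le\sqrt2\,\Delta\Big(\|\gamma\|_2\sqrt{\alpha^\top Q\alpha}+\|\alpha\|_2\sqrt{\gamma^\top P\gamma}\Big)+\sqrt2\,\Delta^2\|\alpha\|_2\|\gamma\|_2 .$$

*Proof.* Put $Z=\sqrt A$ and $Z'=\sqrt{A'}$. Then $A=Z|Z|$, $ZZ^\top=Q$, and $|Z|^2=P$. Apply Cauchy–Schwarz and (8) to each term of
$$A'-A=Z(|Z'|-|Z|)+(Z'-Z)|Z|+(Z'-Z)(|Z'|-|Z|).\qquad∎$$

### Proof of Proposition 3

For each pair $(y,M')$, the desired inequality is affine in $K$, and $K$ ranges over a compact cube. By compactness, it suffices to satisfy any finite family of these inequalities. By the minimax theorem, it then suffices to prove the following: for every finitely supported distribution of $(y,M')$, some $K$ in the cube satisfies
$$\mathbb E\big[r(y)^\top M'y\big]\le\frac{6mq^3}\tau\,\mathbb E\rho^2,\qquad\text{where }\rho=\rho(M,M').\tag{9}$$
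Fix such a distribution. Put $A=\operatorname{diag}(\mu)M$, $A'=\operatorname{diag}(\mu)M'$, and $\bar y=\mathbb Ey$. The vector $s=-A^\top\mathbf 1=-M^\top\mu$ is nonnegative.

*Step 1: scalings.* Write $\mathbb E[yy^\top]=\sum_k\lambda_kv_kv_k^\top$, with $\lambda_k>0$ and at most $q$ orthonormal vectors $v_k$. Let $a_k=\langle v_k,y\rangle$. Almost surely, $y=\sum_ka_kv_k$ and $\sum_ka_k^2\le1$. Also $\mathbb E[a_ka_l]=\lambda_k\mathbf 1\{k=l\}$. Define
$$C_k=\operatorname{diag}\big(\min\{1,\bar y[b]/\lambda_k\}\big)_{b\in[q]}.$$
We have $|v_k[b]|\le1$ and $\lambda_k|v_k[b]|=|\mathbb E[a_ky[b]]|\le\bar y[b]$. So $v_k=C_k\gamma_k$ for some $\gamma_k$ with $\|\gamma_k\|_\infty\le1$.

Take compact singular value decompositions $AC_k=U_k\Sigma_kV_k^\top$. Set $P_k=V_k\Sigma_kV_k^\top$ and $Q_k=U_k\Sigma_kU_k^\top=(AC_k^2A^\top)^{1/2}$. Entrywise, $\min\{\lambda_k,\lambda_l\}C_l\le\lambda_kC_k$. Operator monotonicity of the square root therefore gives
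$$\min\{\lambda_k,\lambda_l\}\,Q_l\preceq\lambda_kQ_k.\tag{10}$$
Moreover, $\|Q_l\mathbf 1\|_2=\|C_ls\|_2\le\langle s,\bar y\rangle/\lambda_l$, so
$$\lambda_l\,\mathbf 1^\top Q_l\mathbf 1\le\sqrt m\,\langle s,\bar y\rangle.\tag{11}$$

*Step 2: the rule and its gain.* Define
$$\xi_k=U_kV_k^\top\gamma_k,\qquad\kappa_k=\gamma_k^\top P_k\gamma_k,\qquad H=\sum_k\lambda_k\kappa_k,\qquad K=-\frac1q\sum_k\xi_kv_k^\top .$$
Then $\|\xi_k\|_2\le\sqrt q$ and $\xi_k^\top Av_k=\xi_k^\top Q_k\xi_k=\kappa_k$. Since $\|K\|_F\le1$, the matrix $K$ lies in the cube, and $\xi:=Ky=-\frac1q\sum_ka_k\xi_k$ has $\|\xi\|_2\le1$.

We can write $r(y)=\operatorname{diag}(\mu)\alpha$, where
$$\alpha=\beta\mathbf 1+\tau\xi,\qquad\beta=1-\tau\langle\mu,\xi\rangle\in[\tfrac12,\tfrac32],\qquad\|\alpha\|_2\le2\sqrt m.$$
Thus $r(y)^\top My=-\beta\langle s,y\rangle+\tau\xi^\top Ay$. As $\mathbb E[\xi^\top Ay]=-H/q$, we obtain
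$$\mathbb E\big[r(y)^\top My\big]\le-G,\qquad G:=\tfrac12\langle s,\bar y\rangle+\tau H/q.\tag{12}$$

*Step 3: changing the matrix.* We have
$$r(y)^\top(M'-M)y=\sum_la_l\,\alpha^\top(A'C_l-AC_l)\gamma_l.$$
By (5), Lemma 3 applies to each term with $\Delta\le\rho$. Using $\sum_l|a_l|\le\sqrt q$,
$$r(y)^\top(M'-M)y\le\sqrt2\,\rho J+2\sqrt2\,q\sqrt m\,\rho^2,\tag{13}$$
where $J=\sum_l|a_l|\big(\sqrt{q\,\alpha^\top Q_l\alpha}+2\sqrt{m\kappa_l}\big)$.

It remains to bound $\mathbb EJ^2$ by the gain $G$. Convexity, the bound $\mathbb E[a_k^2a_l^2]\le\min\{\lambda_k,\lambda_l\}$, and (10) give
$$\mathbb E\big[a_l^2\,\xi^\top Q_l\xi\big]\le\frac1q\sum_k\min\{\lambda_k,\lambda_l\}\,\xi_k^\top Q_l\xi_k\le\frac Hq .$$
Also $\alpha^\top Q_l\alpha\le\frac92\mathbf 1^\top Q_l\mathbf 1+\frac12\xi^\top Q_l\xi$. Together with (11), this yields
$$\sum_l\mathbb E\big[a_l^2\,\alpha^\top Q_l\alpha\big]\le\tfrac92q\sqrt m\,\langle s,\bar y\rangle+\tfrac12H.$$
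Since $J$ is a sum of at most $2q$ terms and $\tau\le1/2$,
$$\mathbb EJ^2\le9q^3\sqrt m\,\langle s,\bar y\rangle+(q^2+8mq)H\le\frac{9mq^3}\tau\,G .$$
Finally, use $\sqrt2\rho J\le\frac{\tau}{9mq^3}J^2+\frac{9mq^3}{2\tau}\rho^2$ in (13), take expectations, and add (12). The terms in $G$ cancel, leaving
$$\mathbb E\big[r(y)^\top M'y\big]\le\Big(\frac{9mq^3}{2\tau}+2\sqrt2\,q\sqrt m\Big)\mathbb E\rho^2\le\frac{6mq^3}\tau\,\mathbb E\rho^2 .$$
This is (9). ∎

### Proof of Proposition 4

Let $B$ range over the $N$ pairs consisting of a row set and a column set of equal size. Write $M_B$ for the corresponding square submatrix.

**Lemma 4.** $\displaystyle\rho(M,M')^2\le2^{10}m^2q\sum_B\big\|\sqrt{M_B}-\sqrt{M'_B}\big\|_F^2.$

*Proof.* Fix $R,C$ as in (5), and put $A=RMC$ and $A'=RM'C$.

*Step 1: decomposition by scale.* For $\lambda>0$, let $g_\lambda(a)=\lambda a/(\lambda^2+a^2)$. For $(a,b)\ne(0,0)$,
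$$\int_0^\infty\big(g_\lambda(a)-g_\lambda(b)\big)^2d\lambda=\frac\pi4\Big(|a|+|b|-\frac{4ab}{|a|+|b|}\Big)\ge\frac\pi8\big(\sqrt a-\sqrt b\big)^2 .$$
The equality follows from $\int_0^\infty\frac{\lambda^2\,d\lambda}{(\lambda^2+a^2)(\lambda^2+b^2)}=\frac{\pi}{2(|a|+|b|)}$. For the inequality, the bracket equals $(a-b)^2/(|a|+|b|)$ when $ab\ge0$, and is at least $|a|+|b|$ otherwise. Lifting gives
$$\big\|\sqrt A-\sqrt{A'}\big\|_F^2\le\frac8\pi\int_0^\infty\|g_\lambda(A)-g_\lambda(A')\|_F^2\,d\lambda.\tag{14}$$

*Step 2: passing to minors.* Fix $\lambda$. Let $z_B=\det(A_B/\lambda)$, with $z_\emptyset=1$, and define $z'$ from $A'$ in the same way. By Cauchy–Binet, $\|z\|_2^2=\det(I+AA^\top/\lambda^2)$. Consequently $g_\lambda(A)=\frac\lambda2\nabla_A\log\|z\|_2^2$. Expanding by cofactors,
$$g_\lambda(A)[a,b]=\frac1{\|z\|_2^2}\sum_{B\ni(a,b)}\pm\,z_B\,z_{B\setminus(a,b)},$$
where $B\setminus(a,b)$ deletes row $a$ and column $b$, and the sign does not depend on $A$. This is a quadratic form in $z/\|z\|_2$. Its matrix is a signed partial permutation matrix, so it has operator norm at most $1$. Therefore
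$$\|g_\lambda(A)-g_\lambda(A')\|_F^2\le4mq\,\Big\|\frac z{\|z\|_2}-\frac{z'}{\|z'\|_2}\Big\|_2^2\le16mq\sum_B\frac{(z_B-z'_B)^2}{\max\{\|z\|_2,\|z'\|_2\}^2}.\tag{15}$$

*Step 3: one minor.* Fix a nonempty $B$, of size $k\le m$. If $\det M_B=\det M'_B=0$, its term in (15) vanishes. Otherwise, by symmetry, assume $|\det M_B|\ge|\det M'_B|$. Put
$$\epsilon=1-\frac{\det M'_B}{\det M_B}\in[0,2],\qquad\sigma=\sigma_{\min}(M_B)>0.$$
Diagonal scaling multiplies both determinants by the same number, so $z_B-z'_B=\epsilon z_B$. Keeping only the minors inside $B$, and using $\sigma_{\min}(A_B)\le\sigma$,
$$\frac{z_B^2}{\|z\|_2^2}\le\frac{\det(A_BA_B^\top/\lambda^2)}{\det(I+A_BA_B^\top/\lambda^2)}\le\frac{\sigma^2}{\lambda^2+\sigma^2}.$$
So the term indexed by $B$ in the sum in (15) has integral at most $\frac\pi2\sigma\epsilon^2$.

Let $Z=\sqrt{M_B}$, $Z'=\sqrt{M'_B}$, and $E=Z^{-1}(Z'-Z)$. The nuclear norm of $E$ is at most $t:=\sqrt{k/\sigma}\,\|Z'-Z\|_F$. The number $D=\det(I+E)$ satisfies $D|D|=1-\epsilon$. Thus $|D|\le1$ and $\epsilon\le2|1-D|$.

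If $t\le1$, the standard bound $|\det(I+E)-1|\le e^t-1$ gives $\epsilon\le4t$. If $t>1$, the same conclusion follows from $\epsilon\le2$. Hence $\sigma\epsilon^2\le16m\|Z'-Z\|_F^2$. Substituting into (15) and (14), and taking the supremum over $R,C$, proves the lemma. ∎

We now construct the regularizer. Set $\delta=1/(2^{12}m^3qNT)$ and
$$f(a)=(|a|+\delta)\log(1+|a|/\delta)-|a|.$$
Then $f$ is even, $f(0)=f'(0)=0$, and $f''(a)=1/(|a|+\delta)$. For $c=\max\{|a|,|b|\}$, we have
$$D_f(b\|a)\ge\frac{(b-a)^2}{2(c+\delta)},\qquad(b-a)^2\ge\frac c4\big(\sqrt b-\sqrt a\big)^2,\qquad\big(\sqrt b-\sqrt a\big)^2\le4c.$$
Multiplying $(\sqrt b-\sqrt a)^2$ by $\frac c{c+\delta}+\frac\delta{c+\delta}$ and using these bounds gives
$$\big(\sqrt b-\sqrt a\big)^2\le8D_f(b\|a)+4\delta.\tag{16}$$

For a square matrix $A$, let $F(A)=\sum_jf(\sigma_j(A))=\frac12\operatorname{tr}f(\hat A)$. This function is differentiable, with gradient $f'(A)$. Lifting $D_f\ge0$ shows that it is convex. Lifting (16) shows that
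$$\big\|\sqrt{M_B}-\sqrt{M'_B}\big\|_F^2\le8D_F(M'_B\|M_B)+4m\delta .$$
Define
$$\psi(M)=2^{13}m^2q\sum_BF(M_B).$$
By Lemma 4,
$$\rho(M,M')^2\le D_\psi(M'\|M)+2^{12}m^3qN\delta=D_\psi(M'\|M)+1/T.$$
Finally, if $M\in[-1,1]^{m\times q}$, each $M_B$ has at most $m$ singular values, and each is at most $m$. Since $0\le f(a)\le|a|\log(1+|a|/\delta)$,
$$0\le\psi(M)\le2^{13}m^4qN\log(1+m/\delta)=O\big(m^4qN\log(NT)\big).\qquad∎$$
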